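\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\card}[1]{\lVert #1 \rVert}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}

\title{Approximating Electoral Control Problems: A Shorter Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bui, Chavrimootoo, Le, and Nguyen determined which of the NP-hard standard control problems under plurality, approval, and Condorcet can be approximated, in the unique-winner model, with and without weights. We give a shorter proof of their classification. It uses one election per voting rule, each built from Hitting Set, and one elementary covering lemma. As in the original proof, the five voter-partition cases rest on published NP-hardness results. Our proof needs no linear programming and no Dense versus Random Conjecture. For constructive control by deleting candidates under plurality with $m$ candidates, it replaces the lower bound $\Omega(m^{1/4})$, which assumed that conjecture, by $m^{1-\varepsilon}$ for every $\varepsilon>0$, assuming only $\PT\neq\NP$.

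\medskip
\noindent\textbf{Keywords:} Computational Social Choice, Electoral Control, Approximation, Hitting Set
\end{abstract}

\section{Introduction}

The chair of an election can sometimes change its outcome without changing any ballot, by adding, deleting, or partitioning candidates or voters. Such attacks are called \emph{electoral control}~\cite{BTT92,HHR07}. Finding a cheapest attack is often NP-hard, but this offers little protection if a nearly cheapest attack is easy to find. Brelsford~\cite{Bre07} therefore asked how well control problems can be approximated. Bui, Chavrimootoo, Le, and Nguyen~\cite{BCLN26} answered the question for plurality, approval, and Condorcet.

Their proof goes case by case. It has six reductions, which start from Set Cover, Minimum $k$-Union, Hitting Set, and Exact Cover by Three-Sets. It also calls on an ellipsoid-based algorithm for covering integer programs~\cite{KY05}, a conjecture-based lower bound for Minimum $k$-Union~\cite{CDM17}, Brelsford's results on adding candidates, and the NP-hardness of thirteen partition problems.

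\paragraph{Contributions}
We reprove the classification, which is summarized in Table~\ref{table:results}. The lower bound in part~(b) below is stronger than the one in~\cite{BCLN26}; the other statements are known.

\begin{theorem}\label{t:main}
Let $m$ be the number of candidates. The following hold in the unique-winner model, for both weighted and unweighted votes.
\begin{enumerate}
\item[(a)] Under approval, constructive control by adding voters and constructive control by deleting voters have $O(\log m)$-approximations and are Log-APX-complete.
\item[(b)] Under plurality, constructive control by deleting candidates has an $m$-approximation and so is in Poly-APX. Unless $\PT=\NP$, it has no $O(m^{1-\varepsilon})$-approximation for any $\varepsilon>0$.
\item[(c)] Unless $\PT=\NP$, each problem marked ``Inapprox.''\ in Table~\ref{table:results} is inapproximable, and so is every NP-hard partition-based control problem. For partition-based problems this holds under every measure.
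\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\footnotesize
\begin{tabular}{lcccccc}
\toprule
& \multicolumn{2}{c}{Plurality} & \multicolumn{2}{c}{Condorcet} & \multicolumn{2}{c}{Approval}\\
Control by & CC & DC & CC & DC & CC & DC\\
\midrule
Adding candidates & Inapprox. & Inapprox. & -- & -- & -- & --\\
Deleting candidates & Poly-APX/{\boldmath$m^{1-\varepsilon}$} & Inapprox. & -- & -- & -- & --\\
Candidate partition (all four) & Inapprox. & Inapprox. & -- & -- & -- & --\\
Adding voters & -- & -- & Inapprox. & -- & Log-APX-complete & --\\
Deleting voters & -- & -- & Inapprox. & -- & Log-APX-complete & --\\
Voter partition, TE & -- & -- & Inapprox. & -- & Inapprox. & --\\
Voter partition, TP & Inapprox. & Inapprox. & Inapprox. & -- & Inapprox. & --\\
\bottomrule
\end{tabular}
\caption{The classification, assuming $\PT\neq\NP$. The boldfaced lower bound is new. A dash marks a case whose unweighted decision problem is known to be in P. Under Condorcet, TE and TP coincide.}
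\label{table:results}
\end{table}

The proof is shorter for three reasons.
\begin{itemize}
\item One plurality election handles all twelve types of candidate control. On a no-instance of Hitting Set, a candidate $q$ wins every subelection it enters. This defeats eleven types outright. In the twelfth, the chair must delete $q$, and copying $q$ makes that expensive. So Minimum $k$-Union and its conjecture are not needed.
\item Under Condorcet, adding voters to an empty election and deleting voters from a full one both amount to choosing a subcollection of votes. One election, with three pairwise margins to compute, settles both.
\item Under approval, deleting a ballot affects score differences just as adding its complement does, so the two problems share one proof. A reweighting loop followed by a greedy loop takes the place of the ellipsoid method and randomized rounding.
\end{itemize}
Section~\ref{s:hardness} lists the three facts that we import. Section~\ref{s:related} credits the earlier ideas on which the constructions are built.

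\section{Preliminaries}

We use the model of~\cite{BCLN26}. For a real-valued function $f$ and a finite set $X$, we write $f(X)=\sum_{v\in X}f(v)$.

\subsection{Elections and Election Systems}

An election $(C,V)$ has a finite set $C$ of candidates and a finite collection $V$ of votes. Under \emph{approval}, a vote gives one point to each candidate in a set of its choice. Under \emph{plurality}, a vote is a linear order and gives one point to its top candidate among those present. In both cases the candidates of highest score win. Under \emph{Condorcet}, votes are linear orders, and a candidate wins if, for each rival, a strict majority of the votes rank it above that rival. Inside a vote, a set stands for its members in any order, and ``$\cdots$'' stands for all remaining candidates.

In the weighted setting, vote $v$ counts $w(v)$ times, where $w(v)$ is a positive integer given in binary. Unweighted votes are the case $w\equiv1$. So we prove upper bounds with weights and lower bounds without them.

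\subsection{Electoral Control Problems}

Each instance names a distinguished candidate. In \emph{constructive} control (CC) the chair wants this candidate to be the unique winner, and in \emph{destructive} control (DC) the chair wants the opposite. The chair has one of the following actions.
\begin{itemize}
\item \emph{Adding candidates} (AC) or \emph{adding voters} (AV) from a given unregistered pool.
\item \emph{Deleting candidates} (DC) other than the distinguished one, or \emph{deleting voters} (DV).
\item \emph{Partition of candidates} (PC) into $(C_1,C_2)$. The survivors of $(C_1,V)$ meet $C_2$ in a final round.
\item \emph{Run-off partition of candidates} (RPC) into $(C_1,C_2)$. The survivors of $(C_1,V)$ and of $(C_2,V)$ meet in a final round.
\item \emph{Partition of voters} (PV) into $(V_1,V_2)$. The survivors of $(C,V_1)$ and of $(C,V_2)$ meet in a final round.
\end{itemize}
Final rounds use all of $V$. Under the rule TP every winner of a subelection survives, and under TE only a unique winner does. Names combine the goal and the action, as in CCDV.

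A \emph{solution} is an action that achieves the goal. For adding or deleting a collection $X$, the optimization problem is to minimize the \emph{measure} $1+\card{X}$. For a partition-based problem, the decision version asks whether a solution exists, and the optimization version may use any measure.

\subsection{Approximations and Hardness}\label{s:hardness}

The \emph{ratio} of a solution is the factor, at least $1$, by which its measure differs from the optimum. An \emph{$r$-approximation} is a polynomial-time algorithm that returns a solution of ratio at most $r$ whenever a solution exists. A problem is \emph{inapproximable} if it has no $r$-approximation for any function $r$. Log-APX and Poly-APX contain the NP optimization problems for which $r$ can be logarithmic, respectively polynomial, in the input length.

As in~\cite{BCLN26}, completeness refers to AP reductions~\cite{Cre97}. To give one, it suffices to map instances forward and solutions backward in polynomial time, preserving solvability, so that ratio $r$ becomes ratio at most $1+\alpha(r-1)$ for a constant $\alpha$.

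All our reductions start from the same problem.

\begin{center}
\small
\begin{tabularx}{0.95\textwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{Hitting Set}}\\
\midrule
\textbf{Given:} & A set $B$ of size $n$, a family $\cals$ of $s\geq1$ nonempty subsets of $B$, and an integer $k$ with $1\leq k\leq n$.\\
\textbf{Question:} & Is $\tau\leq k$, where $\tau$ is the least size of a subset of $B$ that meets every $S\in\cals$?\\
\bottomrule
\end{tabularx}
\end{center}

We take three facts from the literature. The proof in~\cite{BCLN26} uses all three as well.
\begin{enumerate}
\item[(F1)] Hitting Set is NP-complete~\cite{Kar72}.
\item[(F2)] Finding a smallest hitting set is Log-APX-complete. This problem is Minimum Set Cover with the roles of sets and elements exchanged; see~\cite{KMSV98,EP06}.
\item[(F3)] The unweighted decision problems plurality-CCPV-TP, plurality-DCPV-TP, approval-CCPV-TE, approval-CCPV-TP~\cite{HHR07}, and Condorcet-CCPV~\cite{BTT92,FHHR09} are NP-hard.
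\end{enumerate}

\section{Approximations}

This section proves parts (a) and (b) of Theorem~\ref{t:main}.

\subsection{Approval and Voter Control}

A \emph{covering instance} has a set $J$ of items and at most $m$ rows. Row $c$ has an integer demand $d_c$ and a function $a_c\colon J\to\mathbb{Z}_{\geq0}$, all given in binary. A set $X\subseteq J$ \emph{satisfies} row $c$ if $a_c(X)\geq d_c$, and it is a \emph{cover} if it satisfies every row. Up to the constant, the next lemma is the unit-cost, zero-one case of a theorem of Kolliopoulos and Young~\cite{KY05}. This case has a short direct proof.

\begin{lemma}\label{l:cover}
If a cover exists, then one of size at most $8\ln(2m)+5$ times the minimum can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $O$ be a smallest cover. We may assume that $O\neq\emptyset$. Given $A\subseteq J$ and a row $c$ that $A$ does not satisfy, put
\[
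g_c(v)=\min\Bigl\{1,\frac{a_c(v)}{d_c-a_c(A)}\Bigr\}\quad\text{for }v\notin A,
\qquad g_c(v)=0\quad\text{for }v\in A.
\]
Then $A\cup Y$ satisfies $c$ if and only if $g_c(Y)\geq1$. In particular, $g_c(O)\geq1$.

\emph{Reweighting.} Fix a positive integer $k$, and start with $\lambda(v)=1$ for every item. At each moment let $M=\lambda(J)$ and $A=\{v\mid\lambda(v)\geq M/(4k)\}$, so that $\card{A}\leq4k$. While some row $c$ not satisfied by $A$ has
\begin{equation}\label{e:light}
\sum_{v\in J}\lambda(v)g_c(v)<\frac{M}{2k},
\end{equation}
multiply each $\lambda(v)$ by $1+g_c(v)$. Such an update multiplies $\prod_{v\in O}\lambda(v)$ by at least $1+g_c(O)\geq2$, and it multiplies $M$ by at most $e^{1/(2k)}$. If $k=\card{O}$, then after $t$ updates
\[
2^t\leq\prod_{v\in O}\lambda(v)\leq M^k\leq\card{J}^k e^{t/2},
\]
and so $t\leq6k\ln\card{J}$. We try $k=1,2,\ldots$ and keep the first value for which the loop stops within $6k\card{J}$ updates. Then $k\leq\card{O}$. Each $\lambda(v)$ is a product of polynomially many rationals of polynomial length, so this takes polynomial time.

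\emph{Greedy completion.} Keep the final $\lambda$, $A$, and $g_c$ fixed, and start with $Y=\emptyset$. Call a row \emph{open} if $A\cup Y$ does not satisfy it, and let $\Phi=\sum_{c\text{ open}}(2-g_c(Y))$. Each term lies in $(1,2]$. While some row is open, add to $Y$ the item that lowers $\Phi$ most.

For an open row $c$, inequality~\eqref{e:light} fails, $g_c$ vanishes on $A$, and $\lambda<M/(4k)$ outside $A$. Hence
\[
\sum_{v\notin Y}\frac{\lambda(v)}{M}\,g_c(v)\geq\frac1{2k}-\frac{g_c(Y)}{4k}\geq\frac1{4k}.
\]
Adding $v\notin Y$ lowers the term of $c$ by at least $g_c(v)$, also when that term disappears. Sum the displayed inequality over the open rows, of which there are at least $\Phi/2$. Since the coefficients $\lambda(v)/M$ add up to at most $1$, some item lowers $\Phi$ by at least $\Phi/(8k)$. Initially $\Phi\leq2m$. So within $\lceil8k\ln(2m)\rceil$ additions we reach $\Phi\leq1$, and then no row is open. Thus $A\cup Y$ is a cover of size at most $4k+8k\ln(2m)+1$.
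\end{proof}

\begin{proposition}\label{p:approval}
Weighted approval-CCAV and weighted approval-CCDV have $O(\log m)$-approximations.
\end{proposition}

\begin{proof}
Let $p$ be the distinguished candidate, and view a ballot as a map $v\colon C\to\{0,1\}$. Selecting $v$ changes $\score(p)-\score(c)$ by $a_c(v)=\pm w(v)(v(p)-v(c))$, with the plus sign for adding and the minus sign for deleting. For fixed $v$, these numbers are all nonnegative or all nonpositive. Let $J$ consist of the selectable votes of the first kind. A solution remains a solution when its votes outside $J$ are dropped. The solutions inside $J$ are exactly the covers for the demands $d_c=1+\score(c)-\score(p)$, $c\neq p$, computed from the initial scores. Now apply Lemma~\ref{l:cover}. Adding $1$ to both sizes does not increase the ratio.
\end{proof}

\begin{theorem}
Approval-CCAV and approval-CCDV are Log-APX-complete, with or without weights.
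\end{theorem}

\begin{proof}
By Proposition~\ref{p:approval} and (F2), it suffices to reduce from finding a smallest hitting set for $(B,\cals)$. The candidates are $p$, who is distinguished, and the members of $\cals$. For $b\in B$, let ballot $v_b$ approve exactly the sets that contain $b$, and let $\bar v_b$ be the complementary ballot. For CCAV, no vote is registered and the pool consists of the $\bar v_b$. For CCDV, the votes are all the $v_b$ and all the $\bar v_b$.

In both elections all candidates start out tied. Adding $\bar v_b$, or deleting $v_b$, raises the lead of $p$ over $S$ by $1$ if $b\in S$ and leaves it unchanged otherwise. Deleting $\bar v_b$ raises no lead. So each hitting set gives a solution of the same size. Conversely, for any solution $X$, the elements $b$ for which $X$ adds $\bar v_b$ or deletes $v_b$ form a hitting set $K$ with $\card{K}\leq\card{X}$. Thus $X$ has ratio $r=(1+\card{X})/(1+\tau)$, and
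\[
\frac{\card{K}}{\tau}-1\leq\frac{\card{X}-\tau}{\tau}=\frac{1+\tau}{\tau}(r-1)\leq2(r-1).\qedhere
\]
\end{proof}

\subsection{Plurality and Candidate Deletion}

Fix a Hitting Set instance $(B,\cals,k)$. For $K\subseteq B$, let $u(K)$ be the number of sets in $\cals$ that $K$ misses. Call $K$ \emph{good} if $\card{K}+u(K)\leq k$. A hitting set of size at most $k$ is good. Conversely, adding to a good set one element of each missed set gives a hitting set of size at most $k$. So \emph{a good set exists if and only if $\tau\leq k$}.

The following election is a simplified form of one in~\cite{HHR07}. We use it again in Section~\ref{s:plurality}.

\begin{construction}\label{c:plurality}
Let $L=2s+3$. The candidate set is $C=B\cup\{p,q\}$, and $V$ consists of
\begin{enumerate}
\item two votes $b>p>q>\cdots$ for each $b\in B$,
\item two votes $S>q>p>\cdots$ for each $S\in\cals$,
\item $L+2k+1$ votes $p>q>\cdots$, and
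\item $L+2n$ votes $q>p>\cdots$.
\end{enumerate}
\end{construction}

\begin{lemma}\label{l:plurality}
Let $C'\subseteq C$. If $C'$ contains exactly one of $p$ and $q$, then that candidate is the unique winner of $(C',V)$. If $C'$ contains both, then the unique winner is $p$ when $C'\cap B$ is good, and $q$ otherwise.
\end{lemma}

\begin{proof}
Since $p$ or $q$ is present, a candidate $b\in B$ can score only from its own two Type~1 votes and from Type~2 votes. So it has at most $2s+2<L$ points. Each of $p$ and $q$, if present, has at least $L$ points. If both are present and $K=C'\cap B$, then
\begin{align*}
\score(p)-\score(q)&=\bigl(L+2k+1+2(n-\card{K})\bigr)-\bigl(L+2n+2u(K)\bigr)\\
&=2\bigl(k-\card{K}-u(K)\bigr)+1.
\end{align*}
This is positive if $K$ is good and negative otherwise.
\end{proof}

\begin{theorem}\label{t:ccdc}
With or without weights, plurality-CCDC has an $m$-approximation. Unless $\PT=\NP$, it has no $O(m^{1-\varepsilon})$-approximation for any $\varepsilon>0$.
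\end{theorem}

\begin{proof}
As observed in~\cite{BCLN26}, deleting all rivals is a solution of measure $m$, and the optimum is at least $1$.

Suppose that there is a $\gamma m^{1-\varepsilon}$-approximation, where $\gamma$ is a positive integer. Given $(B,\cals,k)$, put
\[
m=\bigl(2\gamma(n+1)\bigr)^{\lceil1/\varepsilon\rceil}
\qquad\text{and}\qquad N=m-n-1\geq m/2.
\]
In every vote of Construction~\ref{c:plurality}, replace $q$ by the block $q_1>q_2>\dots>q_N$. The new election has $m$ candidates and polynomial size. Let $p$ be distinguished.

If a deletion set $D$ spares some $q_i$, then the first spared copy gets exactly the points that $q$ would get, and the other copies get none. By Lemma~\ref{l:plurality}, such a $D$ is a solution if and only if $B-D$ is good.

So if $\tau>k$, every solution deletes all the copies and has measure greater than $N$. If $\tau\leq k$, then deleting $B-K$ for a good $K$ is a solution of measure at most $n+1$, and the algorithm returns a solution of measure at most $\gamma(n+1)m^{1-\varepsilon}\leq m/2\leq N$. The algorithm therefore decides Hitting Set, and $\PT=\NP$ by (F1).
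\end{proof}

Theorem~\ref{t:ccdc} contains the conditional $\Omega(m^{1/4})$ bound of~\cite{BCLN26}. The conjecture assumed there makes Minimum $k$-Union hard to approximate~\cite{CDM17}, and so it implies $\PT\neq\NP$.

\section{Inapproximability}

This section proves part (c) of Theorem~\ref{t:main}. Like~\cite{BCLN26}, we show that it is NP-hard even to tell whether a solution exists.

\subsection{General Cases}

\begin{lemma}\label{l:general}
If it is NP-hard to decide whether an instance of a control problem has a solution, then the problem is inapproximable under every measure, unless $\PT=\NP$.
\end{lemma}

\begin{proof}
An approximation algorithm returns a solution exactly when one exists, and its output can be checked in polynomial time.
\end{proof}

For a partition-based problem, weighted or not, the existence of a solution is the decision problem itself. So Lemma~\ref{l:general} applies to every NP-hard partition-based problem. By (F3), these include the voter-partition entries of Table~\ref{table:results}.

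\subsection{Plurality}\label{s:plurality}

\begin{theorem}
Unless $\PT=\NP$, the following problems are inapproximable under plurality, with or without weights: CCAC, DCAC, DCDC, and each of CCPC, DCPC, CCRPC, and DCRPC under both TE and TP.
\end{theorem}

\begin{proof}
Use Construction~\ref{c:plurality}, with $p$ distinguished in the constructive problems and $q$ in the destructive ones. For adding candidates, $p$ and $q$ are registered and the pool is $B$. By (F1) and Lemma~\ref{l:general}, it suffices to show that a solution exists if and only if $\tau\leq k$.

Suppose that $\tau>k$. By Lemma~\ref{l:plurality}, $q$ uniquely wins every round that it enters. None of the listed problems lets the chair delete $q$. So $q$ is always the unique final winner, and there is no solution.

Suppose that $\tau\leq k$. Let $K$ be good and put $C_1=K\cup\{p,q\}$. Then $p$ uniquely wins $(C_1,V)$, so adding $K$ solves CCAC and DCAC, and deleting $B-K$ solves DCDC. In each partition problem, the partition $(C_1,B-K)$ leads to a final round that contains $p$ but not $q$. By Lemma~\ref{l:plurality}, $p$ uniquely wins that round, which achieves both goals.
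\end{proof}

\subsection{Condorcet}

Whether $p$ is the Condorcet winner depends only on which rivals each vote ranks below $p$, so we specify nothing else about the votes. The balancing idea in the next construction comes from work on accepted ballots~\cite{ABC15}; see Section~\ref{s:related}.

\begin{construction}\label{c:condorcet}
Given $(B,\cals,k)$, the candidates are $p$, $x$, $y$, and the members of $\cals$. The collection $U$ consists of
\begin{enumerate}
\item for each $b\in B$, one vote that ranks below $p$ exactly $x$ and the sets containing $b$,
\item $k$ votes that rank below $p$ exactly $y$ and all members of $\cals$, and
\item one vote that ranks below $p$ exactly $x$ and $y$.
\end{enumerate}
\end{construction}

\begin{proposition}\label{p:condorcet}
Some subcollection of $U$ has $p$ as its Condorcet winner if and only if $\tau\leq k$.
\end{proposition}

\begin{proof}
A subcollection consists of the Type~1 votes of some $K\subseteq B$, of $f\in\{0,\ldots,k\}$ votes of Type~2, and of $z\in\{0,1\}$ votes of Type~3. The pairwise leads of $p$ over its rivals are
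\[
\lead(x)=z+(\card{K}-f),\qquad
\lead(y)=z-(\card{K}-f),\qquad
\lead(S)=2\card{K\cap S}-\lead(x).
\]
The first two are both positive if and only if $z=1$ and $\card{K}=f$. In that case $\lead(S)=2\card{K\cap S}-1$, which is positive if and only if $K$ meets $S$. So $p$ wins exactly when $z=1$ and $K$ is a hitting set of size $f$. Such a choice exists if and only if $\tau\leq k$.
\end{proof}

\begin{theorem}
Unless $\PT=\NP$, Condorcet-CCAV and Condorcet-CCDV are inapproximable, with or without weights.
\end{theorem}

\begin{proof}
For CCAV, register no votes and let the pool be $U$. For CCDV, let the votes be $U$. In both cases the chair can reach exactly the subcollections of $U$. Now apply Proposition~\ref{p:condorcet}, (F1), and Lemma~\ref{l:general}.
\end{proof}

This completes the proof of Theorem~\ref{t:main}.

\section{Related Work}\label{s:related}

Constructive control is due to Bartholdi, Tovey, and Trick~\cite{BTT92}, and destructive control to Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07}. Brelsford~\cite{Bre07} proved that plurality-CCAC and plurality-DCAC are inapproximable unless $\PT=\NP$. The rest of the classification is due to Bui et al.~\cite{BCLN26}. From their paper we keep Lemma~\ref{l:general}, the $m$-approximation, the covering formulation of approval control, and the election for approval-CCAV. Covering formulations of voter control appear earlier in~\cite{FHH15,BFN20}. We do not reprove the reduction from Minimum $k$-Union in~\cite{BCLN26}, since Theorem~\ref{t:ccdc} supersedes the bound derived from it.

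The four vote types of Construction~\ref{c:plurality} come from~\cite{HHR07}, as does the practice of using one election for several control types. There each set receives $2(k+1)$ votes, which forces the remaining candidates to hit it. We instead use the folklore identity $\tau=\min_K(\card{K}+u(K))$, so that one formula names the winner. Shared constructions for other voting rules have needed a separate reduction for CCDC; see, for example,~\cite{ENR09}. Our block of copies of $q$ works like the buffer candidates of~\cite{BCLN26}. The difference is that we attach it to an election in which $q$ is NP-hard to defeat at any price. Schierreich and Sornat~\cite{SS26} prove $m^{1-\varepsilon}$ hardness for candidate control in a different setting, that of greedy participatory budgeting rules.

If votes are read as proposals and rivals as voters, the question in Proposition~\ref{p:condorcet} becomes that of finding a ballot that all voters accept. Alon et al.~\cite{ABC15} proved this problem NP-complete. Construction~\ref{c:condorcet} follows their Hitting Set reduction as we recall it, and we claim only the observation that it settles both Condorcet cases. The same problem of selecting sign vectors appears in~\cite{BCW25}, and two nearly opposite constraints are used to force a choice in~\cite{CW23}.

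The proof of Lemma~\ref{l:cover} combines known techniques. The inequalities $g_c(O)\geq1$ are the knapsack-cover inequalities of Carr et al.~\cite{CFLP00}, and setting aside the heavy items follows~\cite{CFLP00,KY05}. The reweighting argument is in the style of Clarkson~\cite{Cla95} and of Br\"onnimann and Goodrich~\cite{BG95}, and the greedy step is in the style of Young~\cite{You95}. Chekuri and Quanrud~\cite{CQ19} apply multiplicative weights to knapsack-cover inequalities with general costs.

\section{Conclusion}

Apart from the known hardness of voter partition, the classification of Bui et al.\ follows from three elections built on Hitting Set and one covering lemma. The plurality election also answers their question about a better lower bound for plurality-CCDC: unless $\PT=\NP$, the exponent of the trivial $m$-approximation cannot be lowered.

Two directions seem natural. One is to derive the five voter-partition results in (F3) from equally small elections. The other is to find the voting rules, beyond plurality, for which copying a rival that is hard to defeat gives an $m^{1-\varepsilon}$ lower bound for deleting candidates.

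\end{document}
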